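# Almost Sure Reachability in Polynomial Langevin Systems: An Exact Test, Complete Certificates, and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize almost sure reachability for overdamped Langevin equations on $\mathbb R^n$, $n\ge2$, with an arbitrary polynomial potential $U$ and constant nondegenerate noise. A quartic example shows that the property can hold although no semialgebraic $C^2$ drift function exists. We prove that a nonempty bounded open set is almost surely reachable if and only if the integral of $\mathrm e^{-U}$ over the ball of radius $r$ is $O(r^2\log r)$. We then introduce *flux certificates*, which are pairs of rational vector fields satisfying three linear inequalities, and prove that they are sufficient and necessary. For potentials with rational coefficients, this gives a complete sum-of-squares (SOS) method. For such potentials we also show that almost sure reachability is decidable, in polynomial time in each fixed dimension. Finally, for potentials that are bounded below and not coercive, we determine the tail of the hitting time up to constant factors.

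## 1 Introduction

Langevin systems model noisy motion in an energy landscape and arise in chemistry, sampling, learning and control. A basic question is whether every trajectory reaches a given bounded set with probability one. For a coercive polynomial potential the answer is yes. A general polynomial has valleys that run to infinity while they narrow, bend and branch, and the answer depends on all of them.

Kordabad, Majumdar and Soudjani [1] characterize almost sure reachability of stochastic differential equations (SDEs) by a drift and a variant function. For linear systems they give a spectral test. For polynomial systems they give an SOS method, which they apply to Langevin dynamics, and they point out that it is not complete. This leaves two questions for nonlinear systems. Is there a finite algebraic certificate that exists whenever the property holds? Can the property be decided? We answer both positively for polynomial Langevin systems, with no condition on the growth or degeneracy of the potential.

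**Related works.** Lyapunov tests for recurrence go back to Khasminskii [2]. Complete drift–variant rules are given in [3] for discrete time, in [1] for SDEs, and in [4] for temporal specifications. Their necessity proofs build the certificates from hitting probabilities, so the certificates have no finite description in general. Polynomial converse results such as [5] concern quantitative reach–avoid bounds. Sufficient algebraic conditions for recurrence with coercive polynomial potentials appear in [6]. For general polynomial vector fields, stability is undecidable [7,8], which suggests that a complete method must use some structure.

For reversible diffusions, recurrence is equivalent to vanishing capacity, and it follows from $\int^\infty r\,\mathrm dr/\mu(B_r)=\infty$, where $\mu$ is the reversible measure [9,10]. The converse of this volume test is false in general [10]. It is known under volume doubling and a Poincaré inequality [11]; see [12] for a recent application. Hitting-time estimates are known under the same hypotheses [13]. These results do not apply here, because $\mathrm e^{-U}\mathrm dx$ is not doubling for any nonconstant polynomial $U$.

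Deriving volume asymptotics from resolution of singularities is classical [14,15], and Lemma 2 below is an instance of that method. The closest use for diffusions that we know is by Larsson [16], who studies the low-temperature limit of Langevin Dirichlet forms on bounded domains. Our certificates are related in spirit to Rantzer's densities [17], to Stokes constraints in volume computation [18], and to Bernstein's functional equations [19].

**Contributions.** For the Langevin SDE with polynomial potential in dimension $n\ge2$, we prove the following.

i) Almost sure reachability is equivalent to $\mu(B_r)=O(r^2\log r)$ (Theorem 1).

ii) It is also equivalent to the existence of a rational flux certificate (Theorems 2 and 3). For rational coefficients, this yields a complete SOS method (Corollary 1).

iii) It is expressed by an explicit first-order formula in the coefficients. For rational coefficients it is therefore decidable, in polynomial time for fixed $n$ (Theorem 4).

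iv) If $U$ is bounded below and not coercive, two volume exponents give the exact order of the hitting-time tail (Theorem 5).

**Outline.** Section 2 presents an example and Section 3 the preliminaries. Section 4 proves the volume test. Section 5 develops the certificates, and Section 6 constructs one for the example. Section 7 treats SOS synthesis and decidability. Section 8 treats hitting times, and Section 9 concludes.

**Notation.** We write $\rho(x)=(1+|x|^2)^{1/2}$ and $B_r=\{\rho<r\}$. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Estimates in a radius $r$ or a time $t$ are meant for large values. Lebesgue measure is $\operatorname{vol}$, and $\Sigma[x]$ is the cone of SOS polynomials. A point is *dyadic* if all its coordinates are integer powers of $2$.

## 2 Example: One Logarithm Decides Reachability

Consider the Langevin dynamics on $\mathbb R^{k+2}$ with potential
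$$U_k(x_1,\dots,x_k,z)=(x_1\cdots x_k)^2,\qquad z\in\mathbb R^2 .$$
Taking $p=|x_1\cdots x_k|$ as the variable of integration gives
$$\int_{[-r,r]^k}\mathrm e^{-(x_1\cdots x_k)^2}\mathrm dx=\frac{2^k}{(k-1)!}\int_0^{r^k}\mathrm e^{-p^2}\log^{k-1}(r^k/p)\,\mathrm dp .$$
Hence the integral of $\mathrm e^{-U_k}$ over $B_r$ has order $r^2\log^{k-1}r$.

We will see that bounded open targets are almost surely reachable for $U_2$ and are not for $U_3$. For $U_2$, the probability of not having arrived by time $t$ has order $1/\log\log t$, and no polynomial drift function of any degree exists. A complete method must therefore use another kind of certificate, and that certificate must detect a single factor $\log r$.

## 3 Preliminaries and Background

We consider the SDE
$$\mathrm dx(t)=-\nabla U(x(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t).\tag{1}$$

**Assumption 1.** The dimension is $n\ge2$, the potential is $U\in\mathbb R[x]$, and the target $G\subset\mathbb R^n$ is nonempty, bounded and open.

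This assumption holds throughout. A linear change of variables gives the form (1) to every polynomial SDE $\mathrm dx=f\,\mathrm dt+g\,\mathrm dW$ in which $g$ is constant of full row rank and $(gg^\top)^{-1}f$ is a gradient.

The generator of (1) is $\mathcal A=\Delta-\nabla U\cdot\nabla$. We put
$$\mathrm d\mu=\mathrm e^{-U}\mathrm dx,\qquad \mathrm d\nu=\rho^{-2}\mathrm d\mu,\qquad \mathcal E(f)=\int|\nabla f|^2\mathrm d\mu .$$

**Definition 1.** Let $\sigma_S$ be the first hitting time of $S$, with $\sigma_S=\infty$ if the path explodes first or never enters $S$. The target $G$ is *almost surely reachable* if $\mathbb P_x(\sigma_G<\infty)=1$ for all $x$.

Let $K$ be a closed ball of positive radius, and let $\tau_r$ be the exit time from $B_r\supset K$. Define
$$h_r(x)=\mathbb P_x(\tau_r<\sigma_K),\qquad \operatorname{cap}(r)=\mathcal E(h_r).$$
The function $h_r$ equals $0$ on $K$ and $1$ outside $B_r$. In between, $\mathcal Ah_r=0$ and $0<h_r<1$. It minimizes $\mathcal E$ among Lipschitz functions with these boundary values. As $r\to\infty$, it decreases to $\mathbb P_x(\sigma_K=\infty)$.

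**Lemma 1.** We have $h_r(x)\asymp\operatorname{cap}(r)$, locally uniformly in $x\notin K$.

*Proof.* By Green's formula, $\operatorname{cap}(r)$ is the flux of $\mathrm e^{-U}\nabla h_r$ through $\partial K$. Fix $r_0$ with $K\subset B_{r_0}$. By Harnack's inequality, $h_r\asymp h_r(x)$ on $\partial B_{r_0}$. The maximum principle gives $h_r\asymp h_r(x)h_{r_0}$ on $B_{r_0}\setminus K$. Comparing normal derivatives on $\partial K$ yields $\operatorname{cap}(r)\asymp h_r(x)\operatorname{cap}(r_0)$. ∎

We use the following facts from real algebraic geometry [20].

- Sets defined by first-order formulas over $\mathbb R$ are semialgebraic, and they admit semialgebraic selections.
- A semialgebraic function of one variable has a convergent Puiseux expansion at infinity. It is therefore polynomially bounded, and if it tends to $0$ or $\pm\infty$, it does so at least at a power rate.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a bounded number of components.

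We also use Hironaka's theorem [21]. If $H\subset\mathbf P^n$ is a hypersurface over a field $\mathbb F$ of characteristic zero, there are a smooth projective variety $Y$ and a morphism $\pi:Y\to\mathbf P^n$, both over $\mathbb F$, such that $\pi$ is an isomorphism over $\mathbf P^n\setminus H$ and $\pi^{-1}(H)$ is a divisor with simple normal crossings.

## 4 Reachability Characterization by Volume Growth

### 4.1 Coordinates at infinity

Until Theorem 1, suppose that $U$ is bounded below. After adding an integer, we may assume $U\ge1$. Let $\mathbb F\subseteq\mathbb R$ be a field containing its coefficients.

Apply Hironaka's theorem to the union $H$ of the hyperplane at infinity and $\{\rho^2U=0\}$. All real points of $H$ are at infinity. Thus $X=Y(\mathbb R)$ is a compact analytic manifold containing $\mathbb R^n$. The set $\partial X:=X\setminus\mathbb R^n$ consists of the real points of the divisor. Let $E_1,E_2,\dots$ be the components of the divisor that have real points. Points of $E_i$ always mean real points.

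Suppose that $p\in\partial X$ lies on exactly $E_1,\dots,E_k$, after renumbering. There are regular local coordinates $y_1,\dots,y_n$ at $p$ with $E_i=\{y_i=0\}$ for $i\le k$. The functions $\rho^2$ and $U$, and the form $\mathrm dx$, have zeros and poles only on the divisor. Hence
$$\rho^2=\text{unit}\cdot\prod_{i\le k}y_i^{-2\alpha_i},\qquad U=\text{unit}\cdot\prod_{i\le k}y_i^{-\gamma_i},\qquad \rho^{-2}\mathrm dx=\text{unit}\cdot\prod_{i\le k}y_i^{c_i-1}\,\mathrm dy,\tag{2}$$
where a unit is regular and nonzero at $p$. The exponents depend only on $E_i$. Since $U\ge1$, we have $\gamma_i\ge0$.

For some $l$, the functions $1/x_l$ and $x_j/x_l$ are regular at $\pi(p)$. The quotient $\rho^2/x_l^2$ is then a unit at $p$. It follows that the $\alpha_i$ are integers and that
$$x_j\prod_{i\le k}y_i^{\alpha_i}\ \text{ is regular at }p\text{ for every }j.\tag{3}$$
Moreover $\alpha_i\ge1$, since $\rho\to\infty$ at $\partial X$.

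Call $E_i$ a *wall* if $\gamma_i>0$, and *free* otherwise. All components are walls exactly when $U$ is coercive.

**Definition 2 (Type).** For a free component put $a_i=2-c_i/\alpha_i$. Let $a=\max a_i$, and let $b+1$ be the largest number of free components with $a_i=a$ that share a point. We call $(a,b)$ the *type* of $U$. If there is no free component, put $a=-\infty$.

For estimates we use logarithmic coordinates. If a wall passes through $p$, multiply its coordinate by an analytic unit so that $U=\prod|y_i|^{-\gamma_i}$ exactly. Take a small coordinate cube of half-width $\varepsilon$ around $p$. Removing $\partial X$ splits it into $2^k$ pieces, which we call *sectors*.

On a sector use $u_i=\log(\varepsilon/|y_i|)\in(0,\infty)$ for $i\le k$, and $z=(y_{k+1},\dots,y_n)$. By (2) and (3), for some $\beta>0$,
$$\log\rho=\alpha\cdot u+O(1),\qquad \mathrm d\nu\asymp\exp\!\big(-c\cdot u-\beta\mathrm e^{\gamma\cdot u}\big)\,\mathrm du\,\mathrm dz,\qquad |\nabla_{u,z}f|\lesssim\rho\,|\nabla f|.\tag{4}$$
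The oscillation of the $O(1)$ term tends to zero with $\varepsilon$. By compactness, finitely many sectors cover the complement of a ball in $\mathbb R^n$.

### 4.2 Volume and capacity

Put $m(r)=\mu(B_{2r}\setminus B_r)$.

**Lemma 2.** If $a=-\infty$, then $m(r)$ decays faster than every power. Otherwise $m(r)\asymp r^a\log^br$, and for some $s$ we have $\operatorname{vol}(B_{2r}\cap\{U\le s\})\gtrsim r^a\log^br$.

*Proof.* If all components are walls, then $U\gtrsim\rho^\delta$ for some $\delta>0$, which gives the first claim.

Otherwise, (4) gives $\mathrm d\mu\lesssim\rho^a\mathrm e^{-d\cdot u}\mathrm du\,\mathrm dz$ on each sector. Here $d_i=\alpha_i(a-a_i)\ge0$ for free components. For walls we may take $d_i=1$, because of the double exponential. At most $b+1$ of the $d_i$ vanish. Integrating over a slab $|\alpha\cdot u-\log r|\le C$, first in the variables with $d_i=0$, gives $m(r)\lesssim r^a\log^br$.

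Next take a point common to $b+1$ free components with $a_i=a$. Since the crossings are normal, we can move it so that it lies on no other component. On a small sector at this point,
$$u\in(0,\infty)^{b+1},\qquad U\text{ is bounded},\qquad \mathrm d\mu\asymp\rho^a\,\mathrm du\,\mathrm dz.\tag{5}$$
The part of this sector in $B_{2r}\setminus B_r$ contains a slab of fixed width at distance $\asymp\log r$ from $u=0$. This gives both lower bounds. ∎

In particular, the type does not depend on the resolution. For $a>-\infty$ define
$$\kappa(r)=\begin{cases}r^{a-2}\log^br,&a<2,\\ 1/\log r,&(a,b)=(2,0),\\ 1/\log\log r,&(a,b)=(2,1),\\ 1,&\text{otherwise.}\end{cases}$$
In all cases, $1/\kappa(r)\asymp\int_1^{\log r}\mathrm e^{(2-a)s}s^{-b}\,\mathrm ds$.

**Lemma 3.** If $a>-\infty$, then $\operatorname{cap}(r)\asymp\kappa(r)$. If $a=-\infty$, then $\operatorname{cap}(r)\to0$.

*Proof.* Consider the shells $\{2^j\le\rho<2^{j+1}\}$ that surround $K$ and lie in $B_r$. Take a function of $\rho$ that rises from $0$ to $1$, linearly on each shell, with increments proportional to $4^j/m(2^j)$. Its energy is at most $\big(\sum_j4^j/m(2^j)\big)^{-1}$. Lemma 2 now gives the upper bounds.

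For the lower bound, use the sector (5). Write $u=s\omega$, where $\omega$ lies in the simplex $\{\omega>0:\alpha\cdot\omega=1\}$. Then $\rho\asymp\mathrm e^s$ and $\mathrm du\asymp s^b\,\mathrm ds\,\mathrm d\omega$.

The points with $s=1$ form a bounded subset of $\mathbb R^n$. Since $h_r$ decreases in $r$, we have $h_r\le1-\delta$ there, with $\delta>0$ independent of large $r$. At $s=\log r+C$ we have $h_r=1$. For each $(\omega,z)$, the Cauchy–Schwarz inequality gives
$$\delta^2\le\int_1^\infty|\partial_sh_r|^2\mathrm e^{(a-2)s}s^b\,\mathrm ds\cdot\int_1^{\log r+C}\mathrm e^{(2-a)s}s^{-b}\,\mathrm ds .$$
Integrate over $(\omega,z)$. By (4) and (5), the first factor integrates to at most $C\,\mathcal E(h_r)$. Hence $\operatorname{cap}(r)\gtrsim\kappa(r)$. ∎

We now drop the assumption that $U$ is bounded below.

**Theorem 1 (Volume test).** Under Assumption 1, the following are equivalent for the SDE (1).

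(i) $G$ is almost surely reachable.

(ii) $\mu(B_r)=O(r^2\log r)$.

(iii) $U$ is bounded below, and either $a<2$, or $a=2$ and $b\le1$.

*Proof.* The set $G$ contains a closed ball and is contained in another. By Lemma 1, (i) holds if $\operatorname{cap}(r)\to0$ for every $K$, and fails if $\operatorname{cap}(r)\gtrsim1$ for every $K$. For $U$ bounded below, the theorem therefore follows from Lemmas 2 and 3.

Let $U$ be unbounded below, of degree $d$. We show that (i) and (ii) both fail. Choose semialgebraically a minimizer $\Gamma(s)$ of $U$ on $\{|x|=s\}$. By the Puiseux expansions, there are $s_0,\varepsilon>0$ such that $|\Gamma'(s)|\le C$ and $U(\Gamma(s))\le-s^\varepsilon$ for $s\ge s_0$.

Let $O_s$ be the ball of radius $s^{-d}$ around $\Gamma(s)$. Since $|\nabla U|\lesssim s^{d-1}$ on $O_s$, we have $U\le C-s^\varepsilon$ there. Thus $\mu(O_s)$ grows faster than any power, and (ii) fails.

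For $|z|\le1$ and large $r$, the function $h_r$ rises by at least a fixed $\delta>0$ along the curve $s\mapsto\Gamma(s)+s^{-d}z$. Averaging over $z$ and using Cauchy–Schwarz gives
$$\delta\lesssim\int_{s_0}^\infty s^{nd}\int_{O_s}|\nabla h_r|\,\mathrm dx\,\mathrm ds\lesssim\mathcal E(h_r)^{1/2}\int_{s_0}^\infty s^{nd}\mathrm e^{-s^\varepsilon/2}\,\mathrm ds .$$
Hence $\operatorname{cap}(r)\gtrsim1$, and (i) fails. ∎

**Remark 1.** When $a=2$, the energy on the sector (5) dominates the Euclidean energy on an orthant of dimension $b+1$. The condition $b\le1$ is thus the recurrence threshold of Brownian motion, in logarithmic coordinates. Multiplying $U$ by a positive constant changes only $\beta$ in (4), so the answer does not depend on the temperature.

**Remark 2.** Theorem 1 also holds for the nonreversible drift $-M\nabla U$, where $M$ is constant and $M+M^\top=2I$. The generator is $f\mapsto\mathrm e^U\operatorname{div}(\mathrm e^{-U}M^\top\nabla f)$. Let $\tilde h_r$ be its exit probability. Testing its equation against $\tilde h_r-h_r$ gives
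$$\operatorname{cap}(r)\le\mathcal E(\tilde h_r)\le\|M\|^2\operatorname{cap}(r).$$
The proof of Lemma 1 gives $\tilde h_r(x)\asymp\mathcal E(\tilde h_r)$, since $\nabla\tilde h_r$ is normal to the boundary. Consequently Theorems 2–4 cover these systems as well.

## 5 Flux Certificates

We identify a vector field $\xi$ with the derivation $f\mapsto\xi\cdot\nabla f$, and define
$$R\xi=\xi(\log\rho)=\frac{\xi\cdot x}{\rho^2},\qquad D\xi=\operatorname{div}\xi-\xi\cdot\nabla U-2R\xi .$$
Thus $R\xi$ measures the radial part of $\xi$, and $D\xi$ is its divergence with respect to $\nu$. We have $D(f\xi)=fD\xi+\xi(f)$.

A *flux certificate* is a pair $(\xi,\eta)$ of vector fields, whose entries are rational functions without real poles, that satisfies three conditions as $|x|\to\infty$.

**F1: Outward flux.** $\ \liminf R\xi\ge1$.

**F2: Controlled growth.** $\ \limsup\,(D\xi-R\eta)\le0$.

**F3: Conservation.** $\ \limsup D\eta\le0$.

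The flux of $\xi$ through a sphere bounds the mass of that sphere. The flux of $\eta$ bounds the growth of the flux of $\xi$, and **F3** keeps the flux of $\eta$ bounded above. All three conditions are convex in $(\xi,\eta)$.

**Theorem 2 (Sufficiency).** Under Assumption 1, if a flux certificate exists, then $G$ is almost surely reachable for the SDE (1).

*Proof.* Put $\ell=\log\rho$. For continuous $f$ and $L>0$, let $[f](L)=\frac{\mathrm d}{\mathrm dL}\int_{\ell<L}f\,\mathrm d\nu$. The divergence theorem and the coarea formula give
$$[R\zeta](L)=\int_{\ell<L}D\zeta\,\mathrm d\nu$$
for every smooth field $\zeta$. Hence $[R\zeta]'=[D\zeta]$.

The functions in **F2** and **F3** are semialgebraic, so they are at most $C\rho^{-\varepsilon}$ for some $\varepsilon>0$. Put $P=[R\xi]$ and $Q=[R\eta]$. For some $L_0\ge1$ and all $L\ge L_0$,
$$0\le[1]\le2P,\qquad P'\le Q+C\mathrm e^{-\varepsilon L}P,\qquad Q'\le C\mathrm e^{-\varepsilon L}P .$$
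Integrating twice gives
$$P(L)\le CL+CL\int_{L_0}^L\mathrm e^{-\varepsilon s}P(s)\,\mathrm ds .$$
By Gronwall's inequality, $P(L)/L$ is bounded. Therefore $\mu(B_r)=\int_0^{\log r}\mathrm e^{2L}[1](L)\,\mathrm dL\lesssim r^2\log r$, and Theorem 1 applies. ∎

**Theorem 3 (Necessity).** Under Assumption 1, let $U$ have coefficients in a field $\mathbb F\subseteq\mathbb R$. If $G$ is almost surely reachable for the SDE (1), then there is a flux certificate with coefficients in $\mathbb F$.

*Proof.* We work on the compactification $X$ of Section 4.1. By Theorem 1, we may assume $U\ge1$, and every free component has $c_i\ge0$. Call a component *critical* if it is free and $c_i=0$. Again by Theorem 1, no three critical components meet. Let $Z\subset\partial X$ be the set where two of them meet.

We first find an ideal whose elements can all be matched by a field $\eta$. We then build two fields whose divergences are bounded by elements of that ideal. One points outward on $Z$, and the other points outward on $\partial X\setminus Z$.

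*Step 0: Algebraic setting.* Let $A$ be the ring of functions in $\mathbb F(x)$ that are regular at every point of $X$. The set $X$ lies in an affine open subset of $Y$, namely the complement of a quadric without real points. The ring $A$ is the localization of its coordinate ring at the functions without real zeros. So $A$ is Noetherian, and its localization $A_p$ at $p\in X$ is the local ring of $Y$. Note that $1/U\in A$.

Let $I_i\subset A$ be the ideal of $E_i$. Let $\mathcal T$ be the module of $\mathbb F$-derivations of $A$ that preserve every $I_i$. Its elements are rational vector fields without poles on $\mathbb R^n$. In the coordinates (2), $\mathcal T_p$ has the basis
$$\theta_i=-y_i\,\partial/\partial y_i\quad(i\le k),\qquad \theta_j=\partial/\partial y_j\quad(j>k).$$
Put $D_0\zeta=D\zeta+\zeta(U)$, the divergence with respect to $\rho^{-2}\mathrm dx$. By (2), the functions $R\zeta$, $\zeta(U)/U$ and $D_0\zeta$ lie in $A$ for $\zeta\in\mathcal T$. For $i\le k$,
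$$R\theta_i\equiv\alpha_i,\qquad \theta_i(U)/U\equiv\gamma_i,\qquad D_0\theta_i\equiv-c_i\pmod{y_i}.\tag{6}$$
Let $\mathcal T'=\{\zeta\in\mathcal T:\zeta(U)\in A\}$. Then $D$ maps $\mathcal T'$ into $A$.

We will use a gluing principle: a finite system of $A$-linear conditions, possibly inhomogeneous, is solvable if it is solvable at each $p\in X$. Indeed, clear the denominators in each local solution by some $s_p\in A$ with $s_p(p)\ne0$. Choose finitely many $s_p$ without a common zero on $X$, and combine the local solutions with the weights $s_p^2/\sum_q s_q^2$. The principle applies to $D$ modulo an ideal $I$, because $D\bmod I$ is $A$-linear on $\{\zeta\in\mathcal T':\zeta(A)\subset I\}$.

*Step 1: Normal fields.* For each $i$ there is $e_i\in\mathcal T'$ with $e_i(A)\subset I_i$ such that, modulo $I_i$,
$$De_i\equiv-1\ \text{ if }E_i\text{ is not critical},\qquad De_i\equiv0,\ \ Re_i\equiv1\ \text{ if }E_i\text{ is critical}.\tag{7}$$

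It suffices to construct $e_i$ at each $p$. If $p\notin E_i$, take $0$. If $p\in E_i$ and $E_i$ is a wall, take $\theta_i/(\gamma_iU)$. This field satisfies (7) by (6), because $1/U\in I_i$.

Suppose that $p\in E_i$ and $E_i$ is free. If no wall passes through $p$, put $\theta_i'=\theta_i$. If a wall $E_w$ passes through $p$, put
$$\theta_i'=\theta_i-\frac{\theta_i(U)}{\theta_w(U)}\,\theta_w .$$
By (6), the quotient lies in $y_iA_p$, and by construction $\theta_i'(U)=0$. In both cases $\theta_i'\in\mathcal T'_p$, $\theta_i'(A_p)\subset y_iA_p$, $D\theta_i'\equiv-c_i$ and $R\theta_i'\equiv\alpha_i$. Take $\theta_i'/c_i$ if $c_i>0$, and $\theta_i'/\alpha_i$ if $c_i=0$.

*Step 2: The field $\eta$.* Define
$$J=\prod_{i<j\text{ critical}}(I_i+I_j),\qquad \mathfrak a=J\cap\bigcap_{i\text{ not critical}}I_i ,$$
where empty products and intersections equal $A$. At a point where critical components $E_1,E_2$ meet, $JA_p=(y_1,y_2)$. Outside $Z$, we have $JA_p=A_p$. Every field in $\mathcal T$ preserves $J$. We claim:
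$$\text{for each }h\in\mathfrak a\text{ there is }\eta\in\mathcal T'\text{ with }R\eta=h\text{ and }D\eta=0\text{ on }\partial X.\tag{8}$$

We can write $h=h_0+\sum_{i\text{ critical}}h_i$ with $h_0\in\bigcap_jI_j$ and $h_i\in\bigcap_{j\ne i}I_j$. This can be checked locally. List the critical components through $p$ first. According to whether there are none, one or two of them, $\mathfrak aA_p$ equals
$$(y_1\cdots y_k),\qquad(y_2\cdots y_k),\qquad\text{or}\qquad(y_1,y_2)\,y_3\cdots y_k .$$
The decomposition is clear in each case.

Put $\eta=\sum_{i\text{ critical}}h_ie_i$. For $j\ne i$, both $R(h_ie_i)$ and $D(h_ie_i)=h_iDe_i+e_i(h_i)$ lie in $I_j$. Modulo $I_i$, they equal $h_i$ and $0$ by (7). This proves (8).

*Step 3: A field that points outward on $Z$.* There is $\xi_1\in\mathcal T'$ with
$$\xi_1(A)\subset J,\qquad D\xi_1\in J,\qquad R\xi_1-1\in J.$$
Locally, take $0$ outside $Z$, and at $p\in Z$ take $e_i$ for a critical $E_i$ through $p$.

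Now run through the noncritical components $E_i$. At each one, put $h=D\xi_1$ and replace $\xi_1$ by $\xi_1+he_i$. The new divergence is
$$h(1+De_i)+e_i(h),$$
which lies in $I_i$ by (7). It also lies in $J$, and in every $I_j$ that contained $h$. The class of $R\xi_1$ modulo $J$ does not change. At the end,
$$D\xi_1\in\mathfrak a,\qquad R\xi_1=1\text{ on }Z.\tag{9}$$

*Step 4: A field that points outward off $Z$.* Let $q$ be the sum of the squares of finitely many generators of $J$. Define $F_i$ from $I_i$ in the same way. Their zero sets in $X$ are $Z$ and $E_i$. For $\zeta\in\mathcal T$, define a function on $\mathbb R^n$ by
$$\Psi(\zeta)=\frac{D(q\zeta)}{qU}=\frac1U\Big(D_0\zeta+\frac{\zeta(q)}q\Big)-\frac{\zeta(U)}U .$$
Since $\zeta(J)\subset J$, we have $|\zeta(q)|\lesssim q$, so $\Psi(\zeta)$ is bounded. Also $\Psi(f\zeta)=f\Psi(\zeta)+\zeta(f)/U$.

Gluing the local fields $\theta_1/R\theta_1$ gives $\omega_0\in\mathcal T$ with $R\omega_0=1$ on $\partial X$. Number the noncritical components $E_1,\dots,E_s$, with the walls first. For $1\le i\le s$, gluing gives $\omega_i\in\mathcal T$ with $\omega_i\in\theta_i+y_i\mathcal T_p$ at every $p\in E_i$. Indeed, this requirement is equivalent to the linear conditions $\omega_i(A)\subset I_i$ and $R\omega_i-\alpha_i\in I_i$. After adding a large integer multiple of $F_i\omega_0$, we also have $R\omega_i>0$ on $\partial X$.

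For noncritical $i$ and $p\in E_i$, we have $\theta_i(J)\subset y_iJA_p$. So $\omega_i(q)/q\to0$ at $p$. Put $\Phi_i=F_1\cdots F_{i-1}$. By (6),
$$\lim_{x\to p}\Psi(\Phi_i\omega_i)=-\Phi_i(p)\big(\gamma_i+c_i\cdot(1/U)(p)\big),\qquad p\in E_i .$$
This limit is continuous in $p$. It is strictly negative outside $E_1\cup\dots\cup E_{i-1}$. For a wall, this holds because $1/U$ vanishes on $E_i$. For a free component, it holds because $c_i>0$ and all walls come earlier. At every point of $E_1\cup\dots\cup E_{i-1}$, the function $\Psi(\Phi_i\omega_i)$ tends to $0$.

Start with $\omega=\omega_0$. Suppose that $\Psi(\omega)$ is at most a negative constant on an open neighborhood of $E_1\cup\dots\cup E_{i-1}$. On the compact part of $E_i$ outside this neighborhood, the limit above is uniformly negative, while $\Psi(\omega)$ is bounded. Adding a large integer multiple of $\Phi_i\omega_i$ to $\omega$ therefore gives the same property for $E_1\cup\dots\cup E_i$.

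After $s$ steps, $R\omega>0$ on $\partial X$, and $\Psi(\omega)<0$ near all noncritical components. Away from these components, $U$ is bounded and $F_1\cdots F_s$ is bounded below by a positive constant. So $\xi_2=q\omega$ satisfies, for some integer $N$,
$$D\xi_2\le NqF_1\cdots F_s\in\mathfrak a,\qquad R\xi_2\ge0\text{ on }\partial X,\qquad R\xi_2>0\text{ on }\partial X\setminus Z.\tag{10}$$

*Step 5: Conclusion.* By (9), (10) and compactness, there are positive integers $N_1,N_2$ such that $\xi=N_1(\xi_1+N_2\xi_2)$ has $R\xi\ge1$ on $\partial X$. Moreover, $D\xi\le h$ on $\mathbb R^n$ for some $h\in\mathfrak a$. Take $\eta$ from (8). The functions $R\xi$, $h-R\eta$ and $D\eta$ are continuous on $X$, and the last two vanish on $\partial X$. This gives **F1**–**F3**. ∎

## 6 Example Revisited: A Flux Certificate Without a Polynomial Drift

By Section 2 and Lemma 2, $U_k$ has type $(2,k-1)$. Theorem 1 shows that reachability holds for $U_2$ and fails for $U_3$. We now take $U=U_2=x_1^2x_2^2$ on $\mathbb R^4$.

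**Drift certificate.** Let $V\ge0$ be a $C^2$ function with $\mathcal AV\le0$ outside a ball $K$. For $x\notin K$, optional stopping gives $h_r(x)\min_{\partial B_r}V\le V(x)$. By Lemmas 1 and 3,
$$\min_{\partial B_r}V=O(\log\log r).$$
A semialgebraic function that tends to infinity grows at least like a power. So no semialgebraic $C^2$ drift function exists. The template $\sqrt{\ln\|x\|}$, used in [1] for critical linear systems, is excluded as well.

**Flux certificate.** Put $\Pi=(1+x_1^2)(1+x_2^2)$ and
$$\xi=\Big(\frac{x_1^2-1}{x_1^2+1}\,x_1,\ \frac{x_2^2-1}{x_2^2+1}\,x_2,\ z\Big),\qquad \eta=\frac{19}{\Pi}\,(0,0,z).$$
Up to errors $O(\rho^{-2})$, we have $R\xi=1$, $R\eta=19/\Pi$, $D\eta=0$, and
$$D\xi=\frac{2(U-1)(1-2U)}{\Pi}+\sum_{j=1}^2\frac{4x_j^2}{(1+x_j^2)^2}\le\frac{6+14U-4U^2}{\Pi}\le\frac{19}{\Pi}.$$
Here we used $x_j^2/(1+x_j^2)^2\le(1+U)/\Pi$. Hence **F1**–**F3** hold.

## 7 Sum-of-Squares Certificates and Decidability

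### 7.1 A complete SOS method

Put $g_1=1-R\xi$, $g_2=D\xi-R\eta$ and $g_3=D\eta$. Let $t$ be an additional scalar variable.

**Corollary 1.** Under Assumption 1, let $U\in\mathbb Q[x]$. Then $G$ is almost surely reachable if and only if there are an integer $N\ge1$, a polynomial $p\in\mathbb Q[x]$ without real zeros, a nonzero $S\in\mathbb Q[x,t]$, and fields $\xi,\eta\in p^{-1}\mathbb R[x]^n$ such that
$$S^2p^2\big(N\rho^2+Nt^{2N}-t^2\rho^2g_j\big)\in\Sigma[x,t],\qquad j=1,2,3.\tag{11}$$
In that case the fields and the squares can be chosen with rational coefficients.

*Proof.* Condition (11) gives $g_j\le Nt^{-2}+Nt^{2N-2}\rho^{-2}$ for $t\ne0$. Letting $|x|\to\infty$ and then $t\to\infty$ gives **F1**–**F3**, and Theorem 2 applies.

Conversely, Theorem 3 gives a certificate over $\mathbb Q$. It satisfies $g_j\le C\rho^{-\varepsilon}$ on $\mathbb R^n$ for some $C,\varepsilon>0$. If $t^2\le\rho^\varepsilon$, then $t^2\rho^2g_j\le C\rho^2$. Otherwise $|t|>1$ and $t^2\rho^2g_j\le C|t|^{2+4/\varepsilon}$. So the bracket in (11) is nonnegative for large $N$. By Artin's theorem [22], a nonnegative polynomial over $\mathbb Q$ is a sum of squares of rational functions over $\mathbb Q$. Clearing denominators gives (11). ∎

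For fixed $N$, $p$, $S$ and a degree bound, (11) is a semidefinite program in the numerators of $\xi$ and $\eta$, with no bilinear terms. Enumerating these data gives a sequence of programs, one of which is feasible exactly when $G$ is almost surely reachable. We do not give degree bounds.

### 7.2 A decision procedure

Volume growth is not itself a first-order notion, so we replace it by a condition on boxes.

**Definition 3.** A set $S\subset\mathbb R^n$ *contains a skew box* of size $t\in(0,\infty)^n$ if
$$\exists v_1\ \forall x_1\in[v_1,v_1+t_1]\ \cdots\ \exists v_n\ \forall x_n\in[v_n,v_n+t_n]:\quad x\in S .$$
For $I\subset\{1,\dots,n\}$ and $\Lambda\ge2$, a set $Q\subset(0,\infty)^n$ is *$(I,\Lambda)$-thick* if
$$\mathsf Q_1\cdots\mathsf Q_n:\quad t\in Q .$$
Here $\mathsf Q_i$ is "$\exists w_i>0\ \forall t_i\in[w_i,\Lambda w_i]$" for $i\in I$, and "$\exists t_i>0$" for $i\notin I$.

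These properties persist when $t$, $I$ or $\Lambda$ is made smaller.

**Lemma 4.** For sets in a fixed semialgebraic family, the following hold with constants depending only on the family.

(a) If $S$ is bounded, then $\operatorname{vol}S\asymp\sum t_1\cdots t_n$, where the sum runs over the dyadic sizes of skew boxes in $S$.

(b) If $Q\subset[\mathrm e^{-L},\mathrm e^L]^n$ with $L\ge1$, then $Q$ has $\lesssim(\log\Lambda)^n\sum_IL^{|I|}$ dyadic points, where the sum runs over the $I$ for which $Q$ is $(I,\Lambda)$-thick.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. The fibers in the last coordinate have a bounded number of components.

(a) Let $\lambda$ be the length of the longest component of a fiber. The measure of the fiber is comparable to $\lambda$. So is the sum of the dyadic $t_n$ for which the fiber contains a closed interval of length $t_n$. Let $S^{t_n}\subset\mathbb R^{n-1}$ be the set of points whose fiber contains such an interval. Fubini's theorem gives
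$$\operatorname{vol}S\asymp\sum_{t_n\text{ dyadic}}t_n\operatorname{vol}S^{t_n}.$$
The sets $S^{t_n}$ form a semialgebraic family. The set $S^{t_n}$ contains a skew box of size $t'$ exactly when $S$ contains one of size $(t',t_n)$. The induction hypothesis gives (a).

(b) Let $Q'$ be the projection of $Q$. Let $Q''\subset Q'$ consist of the points whose fiber contains some $[w,\Lambda w]$. Fibers over $Q'\setminus Q''$ have $\lesssim\log\Lambda$ dyadic points, and fibers over $Q''$ have $\lesssim L$. If $Q'$ is $(I,\Lambda)$-thick, so is $Q$. If $Q''$ is $(I,\Lambda)$-thick, then $Q$ is $(I\cup\{n\},\Lambda)$-thick. Apply the induction hypothesis to $Q'$ and $Q''$. ∎

Put $S_{s,r}=\{x:|x|\le r,\ U(x)\le s\}$. Let $Q_{s,r,M}$ be the set of sizes $t$ of skew boxes in $S_{s,r}$ with $t_1\cdots t_n\ge r^2/M$.

**Theorem 4 (Decidability).** Under Assumption 1, $G$ fails to be almost surely reachable if and only if $U$ is unbounded below or, for some two-element set $I$,
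$$\exists s\ \exists M\ge1\ \forall\Lambda\ge2\ \exists r\ge2:\quad Q_{s,r,M}\text{ is }(I,\Lambda)\text{-thick}.\tag{12}$$
Consequently, the potentials of degree at most $d$ for which reachability holds form a semialgebraic set. For $U\in\mathbb Q[x]$ of degree $d$ with coefficients of bit size $B$, reachability is decidable in time $(2+d+B)^{2^{O(n)}}$.

*Proof.* By Theorem 1 we may assume that $U$ is bounded below. We have $\operatorname{vol}S_{s,r}\le\mathrm e^s\mu(B_{2r})$. Together with Lemma 2 and Theorem 1, this shows that reachability is equivalent to
$$\sup_{r\ge2}\frac{\operatorname{vol}S_{s,r}}{r^2\log r}<\infty\quad\text{for every }s.\tag{13}$$

Suppose that (12) holds. The admissible pairs $(\Lambda,r)$ form a semialgebraic set. So for large $\Lambda$ we can choose $r\le\Lambda^N$, with $N$ fixed.

Thickness gives at least $\lfloor\log_2\Lambda\rfloor^2$ points of $Q_{s,r,M}$ whose coordinates in $I$ form distinct dyadic pairs. Round their other coordinates down to powers of $2$. This gives distinct dyadic sizes of skew boxes, each with product at least $2^{-n}r^2/M$. By Lemma 4(a),
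$$\operatorname{vol}S_{s,r}\gtrsim r^2\log^2\Lambda\gtrsim(\log\Lambda)\,r^2\log r .$$
Hence (13) fails.

Now suppose that (12) fails for every two-element $I$, and fix $s$. For each $M\ge1$ there is $\Lambda(M)$ such that no $Q_{s,r,M}$ with $r\ge2$ is $(I,\Lambda(M))$-thick for any $I$ with $|I|\ge2$. By semialgebraicity we can take $\Lambda(M)=M^N$ for large $M$.

Every skew box in $S_{s,r}$ satisfies $t_1\cdots t_n<\Lambda(1)^2r^2$. Otherwise, shrinking $t_1$ and $t_2$ would show that $Q_{s,r,1}$ is $(\{1,2\},\Lambda(1))$-thick.

Points of $Q_{s,r,M}$ satisfy $r^2M^{-1}(2r)^{1-n}\le t_i\le2r$. So Lemma 4(b) applies with $L\lesssim\log r+\log M$, and only sets with $|I|\le1$ contribute. Therefore $Q_{s,r,2^j}$ has $\lesssim j^{n+1}\log r$ dyadic points, uniformly in $j\ge1$ and $r\ge2$. Grouping the sizes by their product, Lemma 4(a) gives
$$\operatorname{vol}S_{s,r}\lesssim\sum_{j\ge1}2^{-j}r^2\,j^{n+1}\log r\lesssim r^2\log r .$$
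This is (13).

Finally, each sentence (12) has $4n+4$ variables and $O(n)$ polynomials of degree at most $\max(d,n+1)$. Unboundedness of $U$ is also first order. Quantifier elimination gives the semialgebraicity claim. Cylindrical algebraic decomposition [23] decides a sentence with $v$ variables and $k$ polynomials, of degree $d'$ and bit size $B$, in time $(2+k+d'+B)^{2^{O(v)}}$. This gives the stated bound. ∎

## 8 Hitting-Time Asymptotics

The type also determines how long it takes to reach the target. We first need a Hardy inequality.

**Lemma 5.** Let $U$ be bounded below with $a<2$. Then $\int f^2\mathrm d\nu\lesssim\mathcal E(f)$ for all $f\in C_c^\infty(\mathbb R^n\setminus K)$.

*Proof.* By Lemma 2, $\nu$ is finite. On a sector $\Omega$, (4) shows that $\nu$ is comparable to a log-concave measure on a convex set in the coordinates $(u,z)$. Every log-concave probability measure satisfies a Poincaré inequality [24]. By the gradient bound in (4), there is therefore a number $f_\Omega$ with
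$$\int_\Omega(f-f_\Omega)^2\mathrm d\nu\lesssim\int_\Omega\rho^2|\nabla f|^2\mathrm d\nu\le\mathcal E(f).$$
Cover $\mathbb R^n$ by finitely many sectors and a ball $B\supset K$ that meets all of them. Since $f=0$ on $K$, the ordinary Poincaré inequality gives $\int_Bf^2\mathrm d\nu\lesssim\mathcal E(f)$. Comparing the two bounds on $B\cap\Omega$ gives $f_\Omega^2\lesssim\mathcal E(f)$. Summing over the cover proves the lemma. ∎

**Theorem 5.** Under Assumption 1, let $U$ be bounded below and not coercive, with type $(a,b)$. For the SDE (1) and every $x$ in the unbounded component of $\mathbb R^n\setminus\overline G$, as $t\to\infty$,
$$\mathbb P_x(\sigma_G>t)\asymp\begin{cases}t^{a/2-1}\log^bt,&a<2,\\ 1/\log t,&(a,b)=(2,0),\\ 1/\log\log t,&(a,b)=(2,1),\\ 1,&\text{otherwise.}\end{cases}$$

*Proof.* The right-hand side is comparable to $\kappa(\sqrt t)$. It suffices to treat closed balls $K$ and points $x\notin K$. A ball inside $G$ then gives the upper bound for $G$. For the lower bound, take $K\supset G$; with positive probability, the process reaches a fixed compact set outside $K$ before it reaches $G$.

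The last case follows from Lemmas 1 and 3. So we assume that reachability holds.

*Setting.* Let $P_t$ be the semigroup killed on $K$. It is symmetric in $L^2(\mu)$, and its form is the closure of $\mathcal E$ on $C_c^\infty(\mathbb R^n\setminus K)$. Inner products and norms refer to $L^2(\mu)$. Fix a nonzero $\varphi\ge0$ in $C_c^\infty(\mathbb R^n\setminus K)$ and put
$$T(t)=\langle\varphi,P_t1\rangle,\qquad w=\int_0^\infty P_s\varphi\,\mathrm ds .$$
The function $w$ is continuous and positive outside $K$. It is bounded, because from $\operatorname{supp}\varphi$ the process hits $K$ within unit time with probability bounded below.

For $x,y$ in a compact set outside $K$ and $t\ge1$, the local parabolic Harnack inequality gives $P_t1(x)\le CP_{t+1}1(y)\le CP_t1(y)$. Thus $\mathbb P_x(\sigma_K>t)\asymp T(t)$, locally uniformly. By Lemmas 1 and 3, $\langle\varphi,h_r\rangle\asymp\kappa(r)$.

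*Upper bound for $a=2$.* Markov's inequality gives $P_t1(x)\le h_r(x)+t^{-1}\mathbb E_x[\sigma_K\wedge\tau_r]$. By symmetry,
$$T(t)\lesssim\kappa(r)+t^{-1}\int_{B_r}w\,\mathrm d\mu\lesssim\kappa(r)+t^{-1}r^2\log r .$$
Take $r=t^{1/3}$.

*Upper bound for $a<2$.* We derive a differential inequality in the manner of Nash. Put
$$\Theta(t)=\langle P_t\varphi,P_tw\rangle=\int_{2t}^\infty\langle\varphi,P_s\varphi\rangle\,\mathrm ds,\qquad\text{so that}\qquad\Theta'(t)=-2\|P_t\varphi\|^2 .$$
By the spectral theorem, $\mathcal E\big(\int_t^{t'}P_s\varphi\,\mathrm ds\big)\le\Theta(t)$ for all $t'>t$. Lemma 5 and monotone convergence give $\|\mathbf 1_{B_r}P_tw\|^2\lesssim r^2\Theta(t)$. Also,
$$\int_{B_r^{\mathrm c}}P_t\varphi\,\mathrm d\mu=\langle\varphi,P_t\mathbf 1_{B_r^{\mathrm c}}\rangle\le\langle\varphi,h_r\rangle\lesssim\kappa(r).$$
Splitting the inner product that defines $\Theta$ at $\partial B_r$ gives $\Theta\lesssim\kappa(r)+r(-\Theta')^{1/2}\Theta^{1/2}$. Hence
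$$\Theta\le C_1\kappa(r)-C_1r^2\Theta'$$
for all large $r$. Fix $N>1-a/2$ and take $r^2=t/(NC_1)$. Then $(t^N\Theta)'\lesssim t^{N-1}\kappa(\sqrt t)$, and integration gives $\Theta(t)\lesssim\kappa(\sqrt t)$.

Let $K'$ be a larger concentric ball, and choose $\varphi$ supported outside it. By reachability and the strong Markov property, $w\ge\min_{\partial K'}w>0$ outside $K'$. Therefore
$$\int\varphi(x)\,\mathbb P_x(\sigma_{K'}>2t)\,\mathrm d\mu\lesssim\langle\varphi,P_{2t}w\rangle=\Theta(t).$$
Every closed ball can serve as $K'$, so the upper bound follows.

*Lower bound.* On $B_r\setminus K$ define
$$g(x)=\mathbb E_x\big[\mathrm e^{-\tau_r/t};\ \tau_r<\sigma_K\big],\qquad \psi(x)=\mathbb E_x\int_0^{\tau_r\wedge\sigma_K}\mathrm e^{-s/t}\varphi(x(s))\,\mathrm ds .$$
Both functions vanish on $\partial K$ and are bounded uniformly in $r$ and $t$. They solve $\mathcal Ag=g/t$ and $\mathcal A\psi=\psi/t-\varphi$. Separating the events $\sigma_K>t$ and $\sigma_K\le t$ gives $h_r\le P_t1+\mathrm e\,g$.

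Let $v$ be $g$ or $\psi$. For large $r$, it solves $\mathcal Av=v/t$ on $B_r\setminus B_{r/8}$. Testing against $v$ times a squared cutoff gives the Caccioppoli estimate
$$\int_{B_{r/2}\setminus B_{r/4}}\big(|\nabla v|^2+v^2/t\big)\,\mathrm d\mu\lesssim r^{-2}\mu(B_r\setminus B_{r/8})\lesssim r^{a-2}\log^br .$$
Let $\chi$ equal $1$ on $B_{r/4}$ and $0$ outside $B_{r/2}$, with $|\nabla\chi|\lesssim1/r$. Green's identity and Cauchy–Schwarz give
$$\langle\varphi,g\rangle=\int(g\nabla\psi-\psi\nabla g)\cdot\nabla\chi\,\mathrm d\mu\lesssim\frac{\sqrt t}{r}\,r^{a-2}\log^br .$$
Consequently, with constants independent of $t$ and of large $r$,
$$T(t)\ge c\,\kappa(r)-C\frac{\sqrt t}{r}\,r^{a-2}\log^br .$$
If $a<2$, take $r=\Lambda\sqrt t$ with $\Lambda$ a large constant. If $a=2$, take $r=t$. In both cases $T(t)\gtrsim\kappa(\sqrt t)$. ∎

In particular, under the hypotheses of Theorem 5 and for $p>0$, the moment $\mathbb E_x\sigma_G^p$ is finite exactly when $p<1-a/2$.

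## 9 Conclusion

For overdamped Langevin systems with polynomial potential and constant nondegenerate noise, almost sure reachability of a bounded open set is equivalent to the volume bound $O(r^2\log r)$. Whenever it holds, two rational vector fields certify it, even if no semialgebraic $C^2$ drift function exists. For rational coefficients, the resulting SOS method is complete and the property is decidable.

The proofs rely on the explicit invariant measure and on ellipticity. They do not cover general polynomial drifts, state-dependent noise, or underdamped dynamics. The decision procedure is doubly exponential in the dimension, and we leave open how large the degree of a flux certificate must be.
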